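# Epistemic Conformal Scores When the Prior Is Right: Worst-Case Conditional Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

EPICSCORE (Cabezas et al., 2025) passes a conformal score through a Bayesian predictive distribution and calibrates the result. Its conditional coverage theorem assumes that epistemic uncertainty vanishes. We ask what remains if we assume instead that the prior is exactly right, and average probabilities over it. Before calibration, coverage is then exactly $1-\alpha$ at every feature value. We show that calibration can destroy this property.

For a noise-free squared-exponential Gaussian process on the line, with bounded, continuously distributed features and $\alpha<1/4$, conditional coverage converges to $3/4$ in the outer part of the design and to $1$ in the middle. Conversely, asymptotic conditional coverage is at least $1-1/(4-8\alpha)$, uniformly over all nondegenerate Gaussian models, designs and test points. For $\alpha$ below an absolute constant, which we do not compute, the asymptotic worst case is exactly $3/4$, and exactly $1/2$ for two-sided intervals. For non-Gaussian priors that may depend on the fitting sample size, coverage can be arbitrarily close to zero on a region of any mass below $\alpha$.

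## 1 Introduction

Prediction regions are most needed where a model has seen little data. Conformal methods guarantee coverage on average over the features (Vovk et al., 2005), and this says little about such places. Bayesian models describe them through the posterior, but their coverage relies on the prior.

Cabezas et al. (2025) combine the two. Their method, EPICSCORE, replaces a score $s(x,y)$ by $F(s(x,y)\mid x,D)$, where $F(\cdot\mid x,D)$ is a posterior predictive CDF, and chooses a cutoff on held-out data. They prove asymptotic conditional coverage under their Assumption 1,

$$\sup_{s,x}\,|F(s\mid x,D)-F(s\mid x,\theta^*)|\to0\quad\text{in probability},\tag{U}$$

where $\theta^*$ is the true parameter. They leave the relaxation of (U) open.

Condition (U) says that epistemic uncertainty is negligible everywhere, whereas the method is meant for problems where it is not. For those problems, the natural favorable assumption is that $\theta^*$ was drawn from the prior. A continuous transformed score is then exactly uniform given $x$ and $D$, however sparse the data are near $x$. One might expect calibration to change little.

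Table 1 shows otherwise for the kernel used by Cabezas et al. Calibration moves all errors to the edges of the design and beyond.

| Location of $x$ | Bayesian region | EPICSCORE | Two-sided version |
|---|---|---|---|
| $0.2<x<0.8$ | 0.90 | 1 | 1 |
| $0.1<x<0.2$ or $0.8<x<0.9$ | 0.90 | 0.75 | 1 |
| $x<0.1$ or $x>0.9$ | 0.90 | 0.75 | 0.50 |

*Table 1: Limiting conditional coverage at nominal level 0.90 (Theorem 1). Features are uniform on $[0,1]$. Scores are noise-free values of a squared-exponential Gaussian process, which is also the prior.*

### 1.1 Novelty

We determine how much conditional coverage a correct prior can secure.

- We find the limiting coverage of the noise-free squared-exponential model on the line (Theorem 1).
- For small $\alpha$, we prove that this model is asymptotically the worst of all nondegenerate Gaussian models, both pointwise and under every continuous convex measure of miscalibration (Theorem 2 and Corollary 1). The guarantee needs no smoothness, consistency or bound on the dimension.
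- For general priors we show that no pointwise guarantee survives (Theorem 3).

### 1.2 Relation to Other Work

Scores based on an estimated conditional CDF were studied by Dheur et al. (2025). Laplante (2026, Theorem 2) bounds their conditional coverage error by the Kolmogorov error of the estimate at $x$ plus its average over the features. Min et al. (2026) give a general theory involving score-approximation errors. These results are informative when the estimate is accurate. In Table 1 the Kolmogorov error is always at least $1/2$.

The impossibility results of Lei and Wasserman (2014) and Barber et al. (2021) concern methods that must work for all distributions. They do not apply here, since exact conditional coverage is available by skipping calibration.

Burnaev and Vovk (2014) showed that conformal and Bayesian intervals agree asymptotically in well-specified ridge regression of fixed dimension. Burnaev and Nazarov (2016) observed similar agreement in simulations with the Gaussian kernel and asked when it fails. Theorem 1 gives a failure for split calibration of noise-free data. Jaber et al. (2024) and Pion and Vazquez (2025) develop conformal methods for Gaussian process surrogates, with marginal guarantees. Karvonen and Oates (2026) criticize the squared-exponential kernel for overconfidence. In our example its uncertainty is correct, and the error comes from calibration.

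Several of our tools have precedents. The link between this kernel and polynomial interpolation appears in Yarotsky (2013) and in Karvonen and Oates. We use the precision-matrix description of kriging residuals (Dubrule, 1983) and expansions in powers of correlations (Efron, 2010). Markov's inequality is applied to a vote among sets as in Gasparin and Ramdas (2024); Lemma 5 removes the resulting loss for Gaussian quadrants. Theorem 3 draws on polynomial secret sharing (Shamir, 1979) and on Elder's (2016) use of codes to keep a posterior ambiguous at a chosen sample size.

## 2 Methodology

### 2.1 Review of EPICSCORE

Fix $0<\alpha<1/2$ and a base score $s$, and write $S=s(X,Y)$. A *fitting sample* $D$ of $n$ feature–score pairs gives the predictive CDF $F(\cdot\mid x,D)$. A *calibration sample* $(X_i,S_i)_{i=1}^m$ gives the cutoff $t_{1-\alpha}$, the $r$th smallest of the values $F(S_i\mid X_i,D)$. Here $r=\lceil(1-\alpha)(m+1)\rceil$, and we assume $r\le m$. The region is

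$$R(x)=\{y:F(s(x,y)\mid x,D)\le t_{1-\alpha}\}.$$

### 2.2 Our Setting: A Correct Prior

A model is *well specified* if $\theta$ is drawn from the prior, the features are i.i.d. from a law $P_X$ independently of $\theta$, and the scores are then drawn independently from $F(\cdot\mid X,\theta)$. We use the exact posterior. We specify the scores directly, which loses nothing since one can take $s(x,y)=y$.

For a fresh score $S_0$ at a fixed feature value $x$, the conditional miscoverage is

$$e(x)=\mathbb P\big(F(S_0\mid x,D)>t_{1-\alpha}\big).$$

This probability averages over $\theta$ and both samples. If the predictive CDF is continuous, replacing $t_{1-\alpha}$ by $1-\alpha$ gives miscoverage exactly $\alpha$.

#### 2.2.1 The Gaussian Case

A *Gaussian model* is a well-specified model $S=f(X)+\sigma_\varepsilon(X)\varepsilon$ on any feature space. Here $f$ is a Gaussian process with known mean and covariance, $\sigma_\varepsilon\ge0$ is known, and $\varepsilon$ is standard normal. We always require *nondegeneracy*: for every $x,n,m$, the covariance matrix of all the scores given the features is almost surely nonsingular. This holds if $\sigma_\varepsilon>0$, or if the kernel is strictly positive definite and $P_X$ is atomless.

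Let $\mu(x,D)$ and $\sigma(x,D)$ be the predictive mean and standard deviation. With $X_0=x$, put

$$Z_i=\frac{S_i-\mu(X_i,D)}{\sigma(X_i,D)},\qquad i=0,\dots,m.$$

EPICSCORE is $\Phi(Z_i)$. The two-sided version uses the normalized residual $|Z_i|$. We also allow the cutoff to be multiplied by $\lambda\ge1$, and define

$$e_\lambda(x)=\mathbb P\big(Z_0>\lambda Z_{(r)}\big),\qquad \bar e_\lambda(x)=\mathbb P\big(|Z_0|>\lambda|Z|_{(r)}\big).$$

Order statistics are over $i=1,\dots,m$, so $e_1=e$. Finally, let

$$A(\lambda)=\frac{\arctan(1/\lambda)}{\pi},\qquad\text{so that }A(1)=\frac14.$$

## 3 Theory

All proofs are in the appendices. The sizes $n$ and $m$ may tend to infinity at any relative rate. We begin with the example of the introduction.

**Theorem 1.** *Consider the Gaussian model on $\mathbb R$ with a fixed squared-exponential kernel and $\sigma_\varepsilon=0$. Let $P_X$ be atomless and compactly supported, and put $p_-=P_X((-\infty,x))$ and $p_+=P_X((x,\infty))$.*

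*(a) For fixed $x\in\mathbb R$, as $n,m\to\infty$,*

$$e_1(x)\to\tfrac14\big(\mathbf 1\{p_-<2\alpha\}+\mathbf 1\{p_+<2\alpha\}\big)\quad\text{if }p_-,p_+\ne2\alpha,$$

$$\bar e_1(x)\to\tfrac12\big(\mathbf 1\{p_-<\alpha\}+\mathbf 1\{p_+<\alpha\}\big)\quad\text{if }p_-,p_+\ne\alpha.$$

*(b) For every $\lambda\ge1$,*

$$\lim_{n,m\to\infty}\lim_{|x|\to\infty}e_\lambda(x)=A(\lambda),\qquad \lim_{n,m\to\infty}\lim_{|x|\to\infty}\bar e_\lambda(x)=2A(\lambda).$$

In this model the predictive law converges to the true law, a point mass, in Wasserstein distance. The convergence is uniform on compact sets and faster than exponential (Appendix A). So (U) cannot simply be replaced by Wasserstein consistency. By bounded convergence, for $\alpha<1/4$ asymptotic conditional coverage also fails for a set of fixed functions $f$ of positive prior probability.

The misses in (a) have a vanishing relative margin. Part (b) shows that far from the data the margin does not vanish.

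Next we bound all Gaussian models at once. Let $M_{n,m}(\lambda)$ and $\bar M_{n,m}(\lambda)$ be the suprema of $e_\lambda(x)$ and $\bar e_\lambda(x)$ over all Gaussian models, feature laws and test points.

**Theorem 2.** *(a) For every $\lambda\ge1$,*

$$A(\lambda)\le\liminf_{n,m\to\infty}M_{n,m}(\lambda)\le\limsup_{n,m\to\infty}M_{n,m}(\lambda)\le\frac{A(\lambda)}{1-2\alpha}.$$

*Also $\liminf\bar M_{n,m}(\lambda)\ge2A(\lambda)$, and $\bar M_{n,m}(\lambda)\le2A(\lambda)/(1-\alpha)$ for all $n,m$.*

*(b) There is an absolute constant $\alpha_0\in(0,1/4)$ such that, for $\alpha\le\alpha_0$,*

$$\lim_{n,m\to\infty}M_{n,m}(1)=\frac14,\qquad\lim_{n,m\to\infty}\bar M_{n,m}(1)=\frac12,$$

*and $\bar M_{n,m}(1)\le1/2$ for all $n,m$.*

*(c) Both parts remain true if the suprema are restricted to squared-exponential models with constant positive noise that satisfy (U) for almost every $f$.*

Two facts explain the upper bound. First, conditioning on many randomly located observations makes the residuals nearly symmetric, whatever the kernel. A miss therefore requires $Z_0$ to exceed nearly all of the $|Z_i|$. Second, each event $\{Z_0>|Z_i|\}$ has probability $1/4$, and a nearly unanimous vote among these events cannot have larger probability.

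Marginal coverage fixes the mean of $e(X)$. The profile in Theorem 1 takes only the two extreme values allowed by Theorem 2(b), so it is extremal in a stronger sense.

**Corollary 1.** *Let $\alpha\le\alpha_0$, and let $\psi$ be continuous and convex on $[0,1]$. As $n,m\to\infty$, the supremum of $\int\psi(e(x))\,dP_X(x)$ over Gaussian models and feature laws converges to*

$$4\alpha\,\psi(1/4)+(1-4\alpha)\,\psi(0).$$

*Every model in Theorem 1 attains this limit.*

Finally, the guarantee does not extend to all correct priors.

**Theorem 3.** *Let $0<p<\alpha$ and $\epsilon>0$. There is $m_0=m_0(\alpha,p,\epsilon)$ with the following property. For every $n\ge1$ there are a well-specified model and a set $\mathcal A$ with $P_X(\mathcal A)=p$ such that*

$$e(x)\ge1-\epsilon\qquad\text{for all }x\in\mathcal A\text{ and all }m\ge m_0.$$

*The model has finitely many parameter and feature values, its scores have densities, and it satisfies (U).*

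The threshold $\alpha$ for $p$ is optimal, since marginal coverage gives $p(1-\epsilon)\le\alpha$.

## 4 Examples

Table 2 evaluates Theorem 2(a) at common levels. The last column is the smallest multiplier $\lambda$ that restores asymptotic one-sided coverage $1-\alpha$ uniformly over Gaussian models and test points. It lies between $\cot(\pi\alpha)$ and $\cot(\pi\alpha(1-2\alpha))$.

| Nominal level | Worst coverage, EPICSCORE | Worst coverage, two-sided | Multiplier |
|---|---|---|---|
| 0.90 | [0.687, 0.750] | [0.444, 0.500] | [3.07, 3.90] |
| 0.95 | [0.722, 0.750] | [0.473, 0.500] | [6.31, 7.03] |
| 0.99 | [0.744, 0.750] | [0.494, 0.500] | [31.8, 32.5] |

*Table 2: Proved asymptotic bounds over Gaussian models, rounded outward.*

## 5 Final Remarks

A correct prior makes each transformed score uniform, but the scores stay dependent through $\theta$. The conformal cutoff inherits this dependence. For Gaussian models the loss is bounded, although no fixed nominal level lifts the asymptotic worst case above $3/4$. For general priors the loss can be complete.

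There is a simple safeguard. The cutoff $\max\{t_{1-\alpha},1-\alpha\}$ gives the union of the conformal and Bayesian regions. It therefore keeps both coverage lower bounds, at the cost of overcoverage.

Our results do not contradict those of Cabezas et al. A fixed noisy model that satisfies (U) eventually has nominal conditional coverage, and Theorem 2(c) shows that this convergence is not uniform. Our upper bounds average over the prior and do not cover fitted hyperparameters or variational posteriors. We give no rate for the one-sided bound, and we do not know whether $\alpha_0$ can be taken as large as $0.1$.

## Appendix A: Technical Details for the Introduction's Example

After subtracting the mean and rescaling, the process is centered with kernel $e^{-(y-y')^2/2}$. Write $\|\cdot\|$ for the $L^2$ norm.

**Lemma 1.** *Let $I$ be an interval of length $R$. There are $n_0$ and $C_R$, depending only on $R$, such that the following holds for $n\ge n_0$. Let $x_1,\dots,x_n\in I$ be distinct, with mean $\bar x$, and put $\omega(y)=\prod_i(y-x_i)$. Let $Z(y)$ be the standardized residual of $f(y)$ given $D=(f(x_i))_i$. Then there are independent standard normal variables $\xi,\zeta$ and a number $\kappa$ with $C_R^{-1}\le\kappa\sqrt n\le C_R$ such that*

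$$\big\|Z(y)\operatorname{sgn}\omega(y)-\xi-\kappa(y-\bar x)\zeta\big\|\le C_R/n$$

*for all $y\in I\setminus\{x_1,\dots,x_n\}$.*

*Proof.* By stationarity assume $\bar x=0$, so $I\subset[-R,R]$. We may write $f(y)=e^{-y^2/2}\tilde f(y)$, where $\tilde f(y)=\sum_{k\ge0}\xi_ky^k/\sqrt{k!}$ and the $\xi_k$ are i.i.d. standard normal. The positive factor does not affect $Z$.

Define coefficients $w_l$ and $h_l$ by

$$W(u)=\prod_i(1-x_iu)=\sum_lw_lu^l,\qquad 1/W(u)=\sum_lh_lu^l.$$

Let $n\ge4eR^2$ and let $u$ be complex with $|u|^2\le e/n$. Then $|x_iu|\le1/2$, so $|\log(1-x_iu)+x_iu|\le|x_iu|^2$. Since $\sum_ix_i=0$, we get $K^{-1}\le|W(u)|\le K$ with $K=\exp(eR^2)$. Parseval's identity on circles gives

$$\sum_lh_l^2n^{-l}\le K^2,\qquad\sum_lw_l^2(e/n)^l\le K^2.\tag{1}$$

The quotient of $y^k$ on division by $\omega$ is $\sum_{j+l=k-n}h_ly^j$. Hence $\tilde f(y)$ equals its Lagrange interpolant, which is a function of $D$, plus $\omega(y)\sum_jc_jy^j$, where

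$$c_j=\sum_{l\ge0}\frac{h_l\,\xi_{n+j+l}}{\sqrt{(n+j+l)!}}.$$

By (1) and $(n+j+l)!\ge n!\,n^{j+l}$, we have $\|c_j\|^2\le K^2/(n!\,n^j)$. This also justifies the summation in $L^2$. Put $b_j=\sqrt{n!\,n^j}\,(c_j-\mathbb E[c_j\mid D])$. Then $\|b_j\|\le K$ and

$$\tilde f(y)-\mathbb E[\tilde f(y)\mid D]=\frac{\omega(y)}{\sqrt{n!}}\sum_{j\ge0}b_j\Big(\frac y{\sqrt n}\Big)^j.\tag{2}$$

We now show that $b_0$ and $b_1$ are uniformly linearly independent. For $j=0,1$ let

$$\eta_j=\sum_{l=0}^nw_l\sqrt{(n+j-l)!}\;\xi_{n+j-l}.$$

Since $\operatorname{Cov}(\eta_j,\tilde f(y))=y^j\omega(y)$, the variable $\eta_j$ is independent of $D$. Also $\operatorname{Cov}(\eta_j,c_i)=\sum_{l+l'=j-i}w_lh_{l'}=\mathbf 1\{i=j\}$. Therefore

$$\operatorname{Cov}(\eta_j,b_i)=\sqrt{n!\,n^j}\;\mathbf 1\{i=j\}.$$

The geometric mean of the $l$ largest numbers in $\{1,\dots,N\}$ is at least $N/e$, so $(N-l)!\le N!\,(e/N)^l$. With (1), this gives $\|\eta_j\|^2\le K^2(n+j)!$. By Cauchy–Schwarz,

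$$\|b_0\|\ge\frac1K,\qquad\|b_1^\perp\|\ge\frac1{2K},$$

where $b_1^\perp$ is the component of $b_1$ orthogonal to $b_0$.

The sum in (2) is $b_0+b_1y/\sqrt n+O(1/n)$ in $L^2$, with constants depending only on $R$. Dividing it by its norm gives

$$\frac{b_0}{\|b_0\|}+\frac y{\sqrt n}\frac{b_1^\perp}{\|b_0\|}+O(1/n).$$

Take $\xi=b_0/\|b_0\|$, $\zeta=b_1^\perp/\|b_1^\perp\|$ and $\kappa=\|b_1^\perp\|/(\sqrt n\,\|b_0\|)$. ∎

Equation (2) also shows that $\|\sup_I|f-\mu(\cdot,D)|\|$ and $\sup_I\sigma(\cdot,D)$ are $O(R^n/\sqrt{n!})$. This is the Wasserstein consistency stated in Section 3.

## Appendix B: Two Properties of Gaussian Residuals

### B.1 Symmetry

Fix any Gaussian model and test point. Given the features, $(Z_0,\dots,Z_m)$ is centered Gaussian with unit variances. Let $\rho_{ij}$ be its correlations, and put $\rho_i=\rho_{0i}$. Define

$$Z_i'=\frac{Z_i-\rho_iZ_0}{\sqrt{1-\rho_i^2}},\qquad\delta=\frac1m+\frac1{n+1}.$$

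Thus $Z_i'$ is the standardized residual given both $D$ and $S_0$. We write $\operatorname{av}$ for an average over indices in $\{1,\dots,m\}$.

**Lemma 2.** *For every odd $k\ge1$,*

$$\mathbb E\operatorname{av}_{i,j}\rho_{ij}^k\le\delta,\qquad\text{and}\qquad\mathbb E(\operatorname{av}_i\operatorname{sgn}Z_i)^2\le\delta.$$

*The same bounds hold for the $Z_i'$ and their correlations.*

*Proof.* Take the covariance matrix, given the features, of $S_1,S_2$ and the $n$ fitting scores. Let $\Gamma$ be its inverse, rescaled to have unit diagonal. Off-diagonal entries of $-\Gamma$ are partial correlations, so $\rho_{12}=-\Gamma_{12}$.

By the Schur product theorem, the entries of the entrywise $k$th power of $\Gamma$ have a nonnegative sum. The $n+2$ features are i.i.d., so all off-diagonal entries have the same law. Since $k$ is odd,

$$0\le(n+2)-(n+2)(n+1)\,\mathbb E\rho_{12}^k.$$

The terms with $i=j$ contribute $1/m$ to the average, which proves the first bound.

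Given the features, $\operatorname{sgn}Z_i\operatorname{sgn}Z_j$ has mean $(2/\pi)\arcsin\rho_{ij}$. This function is a series in odd powers whose coefficients are nonnegative and sum to one. The second bound follows. For the $Z_i'$, repeat the argument with the covariance matrix conditional on $S_0$. ∎

We need symmetry at the random level $|Z_0|/\lambda$, near which the residuals may cluster. Put

$$V_+=\operatorname{av}_i\mathbf 1\{\lambda Z_i>|Z_0|\},\qquad V_-=\operatorname{av}_i\mathbf 1\{\lambda Z_i<-|Z_0|\}.$$

**Lemma 3.** *For fixed $\lambda\ge1$, $\mathbb E|V_+-V_-|\to0$ as $n,m\to\infty$, uniformly over Gaussian models, feature laws and test points.*

*Proof.* Almost surely,

$$2(V_+-V_-)=\operatorname{av}_i\big[\operatorname{sgn}(\lambda Z_i-Z_0)+\operatorname{sgn}(\lambda Z_i+Z_0)\big].$$

Let $z,z'$ be independent standard normal variables. For $\rho\in[-1,1]$ put $y_\rho=\rho z+\sqrt{1-\rho^2}\,z'$. If $\lambda>1$, define

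$$g_\rho(z,z')=\operatorname{sgn}(\lambda y_\rho-z)+\operatorname{sgn}(\lambda y_\rho+z).$$

If $\lambda=1$, define instead

$$g_\rho(z,z')=\operatorname{sgn}\big(\sqrt{1+\rho}\,z'-\sqrt{1-\rho}\,z\big)+\operatorname{sgn}\big(\sqrt{1+\rho}\,z+\sqrt{1-\rho}\,z'\big)-\operatorname{sgn}z'.$$

For $|\rho|<1$, the first two terms equal $\operatorname{sgn}(y_\rho-z)$ and $\operatorname{sgn}(y_\rho+z)$. Hence

$$2(V_+-V_-)=\operatorname{av}_ig_{\rho_i}(Z_0,Z_i')+\mathbf 1\{\lambda=1\}\operatorname{av}_i\operatorname{sgn}Z_i'.\tag{3}$$

In both cases $g$ has three properties:

- The map $\rho\mapsto g_\rho$ is continuous from $[-1,1]$ to $L^2$, since none of the linear forms involved is identically zero.
- The functions $g_1$ and $g_{-1}$ depend only on $z$.
- $g_{-\rho}(z,-z')=-g_\rho(z,z')$.

Fix $\epsilon>0$. For each $\rho_0\in[-1,1]$, some polynomial in $(y_{\rho_0},z)$ is at $L^2$ distance less than $\epsilon/2$ from $g_{\rho_0}$. This uses the density of polynomials in Gaussian $L^2$ and, at the endpoints, the second property. By continuity, the same polynomial in $(y_\rho,z)$ works for $\rho$ near $\rho_0$. Combine finitely many of them with a continuous partition of unity on $[-1,1]$, and approximate its members uniformly by polynomials. We obtain a polynomial $p$, depending only on $\epsilon$ and $\lambda$, with

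$$\sup_\rho\|g_\rho-p(\rho,y_\rho,z)\|\le\epsilon.$$

By the third property we may replace $p$ by $[p(\rho,y,z)-p(-\rho,-y,z)]/2$. Every monomial $\rho^ky^lz^c$ of $p$ then has $k+l$ odd.

Condition on the features, and choose unit vectors $v_0,\dots,v_m$ with inner products $\rho_{ij}$. By Isserlis' formula, $Z_i^lZ_j^l$ has conditional mean $\sum_q\beta_{lq}\rho_{ij}^q$. Here the constants $\beta_{lq}$ are nonnegative, and the sum is over $q\le l$ of the same parity as $l$. Contracting a tensor with $v_0^{\otimes k}$ cannot increase its Euclidean norm, so

$$\operatorname{av}_{i,j}\rho_i^k\rho_j^k\rho_{ij}^q=\big|\operatorname{av}_i\rho_i^kv_i^{\otimes q}\big|^2\le\big|\operatorname{av}_iv_i^{\otimes(k+q)}\big|^2=\operatorname{av}_{i,j}\rho_{ij}^{k+q}.$$

Since $k+q$ is odd, Lemma 2 gives $\mathbb E(\operatorname{av}_i\rho_i^kZ_i^l)^2\le\delta\sum_q\beta_{lq}$. Cauchy–Schwarz handles the factor $Z_0^c$. Thus $\mathbb E|\operatorname{av}_ip(\rho_i,Z_i,Z_0)|\le C_p\sqrt\delta$, where $C_p$ depends only on $p$.

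Given the features, each pair $(Z_0,Z_i')$ has the law of $(z,z')$. So (3) and Lemma 2 yield

$$2\,\mathbb E|V_+-V_-|\le\epsilon+(C_p+1)\sqrt\delta.$$

Let $\delta\to0$ and then $\epsilon\to0$. ∎

### B.2 Voting Among Quadrants

On a finite-dimensional standard Gaussian space, a *quadrant* is an event $\{a>0,b>0\}$, where $a,b$ are orthogonal linear forms of unit variance. Every quadrant has probability $1/4$. The next lemma says that nearby quadrants differ mainly in a thin boundary layer.

**Lemma 4.** *There is an absolute constant $C\ge3$ with the following property. Let $Q=\{a>0,b>0\}$ and $Q'=\{a'>0,b'>0\}$ be quadrants. Put $t=\min(a,b)$ and $d=\mathbb P(Q\setminus Q')$. Then:*

*(i) $\mathbb P(\{t>h\}\setminus Q')\le Cd^2/h$ for $h>0$;*

*(ii) $\mathbb P(\{0<t\le h\}\setminus Q')\ge\min\{d/2,\;h/(4C)\}$ for $0<h\le1$.*

*Proof.* (i) Let $\phi_1$ be the angle between $a$ and $a'$, and $\phi_2$ the angle between $b$ and $b'$. Label $a',b'$ so as to minimize $\phi=\max(\phi_1,\phi_2)$. By symmetry assume $\phi=\phi_1$. Polar coordinates give

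$$\mathbb E[t\mathbf 1_{Q\setminus Q'}]\le\mathbb E[a\mathbf 1_{a>0\ge a'}]+\mathbb E[b\mathbf 1_{b>0\ge b'}]=\frac{2-\cos\phi_1-\cos\phi_2}{2\sqrt{2\pi}}\le\phi^2.$$

By Markov's inequality it suffices to prove $d\ge c\phi$ for an absolute $c>0$.

Let $E_1=\{aa'<0\}$ and $E_2=\{bb'<0\}$, so $\mathbb P(E_1)=\phi/\pi$. By central symmetry, $b$ and $b'$ are both positive on half of $E_1\setminus E_2$. On that half exactly one of $Q,Q'$ occurs. Since $\mathbb P(Q\triangle Q')=2d$,

$$4d\ge\phi/\pi-\mathbb P(E_1\cap E_2).$$

On $E_1\cap E_2$ we have $|a|\le|a-a'|$ and $|b|\le|b-b'|$. Both differences have standard deviation at most $\phi$. Split according to whether either exceeds $\phi^{3/4}$ in absolute value. As $a$ and $b$ are independent,

$$\mathbb P(E_1\cap E_2)\le\phi^{3/2}+4\big(1-\Phi(\phi^{-1/4})\big)=o(\phi).$$

Hence $d\ge\phi/(8\pi)$ for $\phi$ below an absolute $\phi_0>0$.

For $\phi\ge\phi_0$, view the forms as two orthonormal pairs in $\mathbb R^4$. These configurations form a compact set on which $d$ is continuous. Moreover $d>0$ there, since $d=0$ forces the open cones $Q,Q'$ to coincide, and then $\phi=0$. So $d$ is bounded below, which proves (i).

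(ii) Let $L=\{0<t\le h\}$. Suppose first that $a'$ or $b'$, say $a'$, is negatively correlated with $a+b$. Write $a'=\beta(a+b)+w$, with $\beta<0$ and $w$ orthogonal to $a+b$. Consider the orthogonal map that fixes the direction of $a+b$ and negates its orthogonal complement. It swaps $a$ and $b$, so it preserves $L$, and it negates $w$. Thus $a'<0$ on at least half of $L$.

The function $\mathbb P(L)=1/4-(1-\Phi(h))^2$ is concave in $h\ge0$, vanishes at $0$, and exceeds $1/5$ at $h=1$. Hence $\mathbb P(L\setminus Q')\ge h/10\ge h/(4C)$.

Otherwise both correlations are nonnegative. Use as coordinates $t$, $u=a-b$, and the component orthogonal to $a$ and $b$. The density of $(t,u)$ is $\Phi'(t)\Phi'(t+|u|)$, which is nonincreasing in $t\ge0$. With the other coordinates fixed, $a'$ and $b'$ are nondecreasing in $t$, so the indicator of the complement of $Q'$ is nonincreasing. Therefore $\Lambda(h)=\mathbb P(\{0<t\le h\}\setminus Q')$ is concave and nondecreasing on $[0,\infty)$, with $\Lambda(0)=0$. We may assume $d>0$. Part (i) gives $\Lambda(2Cd)\ge d/2$, and (ii) follows. ∎

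**Lemma 5.** *Let $\gamma_0=1/(3+64C)$ and $0\le\gamma\le\gamma_0$. Let $Q_1,\dots,Q_m$ be quadrants, and let $B$ be the event that at most $\gamma m$ of them fail. Then $\mathbb P(B)\le1/4$.*

*Proof.* By the definition of $B$, every event $B'\subset B$ satisfies

$$\operatorname{av}_i\mathbb P(B'\setminus Q_i)\le\gamma\,\mathbb P(B').\tag{4}$$

Suppose $\mathbb P(B)>1/4$. Let $\ell=\min_i\mathbb P(B\setminus Q_i)$, attained at $Q=\{a>0,b>0\}$. Then $0<\ell\le\gamma$ by (4), and $\mathbb P(Q\setminus B)<\ell$.

Put $t=\min(a,b)$, $h=32C\ell\le1$ and $B'=B\cap\{t\le h\}$. We have

$$\mathbb P(B')\le\mathbb P(B\setminus Q)+\mathbb P(0<t\le h)\le(1+32C)\ell.$$

Let $d_i=\mathbb P(Q\setminus Q_i)$. If $d_i\le4\ell$, Lemma 4(i) gives

$$\mathbb P(B'\setminus Q_i)\ge\mathbb P(B\setminus Q_i)-Cd_i^2/h\ge\ell/2.$$

If $d_i>4\ell$, Lemma 4(ii) gives

$$\mathbb P(B'\setminus Q_i)\ge\mathbb P(\{0<t\le h\}\setminus Q_i)-\mathbb P(Q\setminus B)\ge2\ell-\ell=\ell.$$

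Now (4) implies $\ell/2\le\gamma(1+32C)\ell$, which contradicts $\gamma\le\gamma_0$. ∎

## Appendix C: Proofs

**Proof of Theorem 1.** (a) Apply Lemma 1 conditionally on the features, with an interval $I$ containing $x$ and the support of $P_X$. Put $T_i=Z_i\operatorname{sgn}\omega(X_i)$. Uniformly in $i$,

$$\|T_i-\xi\|=O(n^{-1/2}),\qquad\Big\|\frac{T_i-T_0}\kappa-(X_i-x)\zeta\Big\|=O(n^{-1/2}).$$

For $i\ge1$, the variables $\xi$ and $(X_i-x)\zeta$ have fixed laws with no atom at zero. So, with probability tending to one, $T_i$ and $T_0$ have the sign of $\xi$, and $T_i-T_0$ has the sign of $(X_i-x)\zeta$. On this event,

$$|Z_i|>|Z_0|\iff\tau(X_i-x)>0,\qquad\text{where }\tau=\operatorname{sgn}(\xi\zeta).$$

Take $\lambda=1$. The expected fraction of indices for which this equivalence fails tends to zero. The law of large numbers gives $V_++V_-=p_\tau+o_{\mathbb P}(1)$. By Lemma 3, each of $V_+,V_-$ equals $p_\tau/2+o_{\mathbb P}(1)$. Moreover, $\operatorname{sgn}Z_0=\operatorname{sgn}(\omega(x)\xi)$ with probability tending to one, and $\operatorname{sgn}(\omega(x)\xi)$ and $\tau$ are independent fair signs.

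A two-sided miss occurs exactly when $V_++V_-\le1-r/m$, and $1-r/m\to\alpha$. This gives the limit of $\bar e_1(x)$.

A one-sided miss occurs exactly when $\operatorname{av}_i\mathbf 1\{Z_i>Z_0\}\le1-r/m$. If $Z_0<0$, this average is $1-V_-\ge1/2-o_{\mathbb P}(1)$, so such misses have vanishing probability. If $Z_0>0$, it is $V_+$. This gives the limit of $e_1(x)$.

(b) Fix $n,m$ and the features of both samples. As $|x|\to\infty$, every $\rho_i$ tends to zero. By bounded convergence,

$$e_\lambda(x)\to\mathbb P(N>\lambda Z_{(r)}),\qquad\bar e_\lambda(x)\to\mathbb P(|N|>\lambda|Z|_{(r)}),$$

where $N$ is an independent standard normal variable.

Now let $n,m\to\infty$. By Lemma 1, $\operatorname{av}_i\big||Z_i|-|\xi|\big|\to0$ in probability. By Lemma 2, the fraction of positive $Z_i$ tends to $1/2$ in probability. Since $r/m\to1-\alpha\in(1/2,1)$, both $Z_{(r)}$ and $|Z|_{(r)}$ equal $|\xi|+o_{\mathbb P}(1)$. Rotational invariance gives $\mathbb P(N>\lambda|\xi|)=A(\lambda)$ and $\mathbb P(|N|>\lambda|\xi|)=2A(\lambda)$. ∎

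**Proof of Theorem 2.** The lower bounds follow from Theorem 1(b). For the upper bounds, condition on the features and let

$$Q_i=\{Z_0-\lambda Z_i>0,\;Z_0+\lambda Z_i>0\}.$$

The two forms have correlation $(1-\lambda^2)/\sqrt{(1+\lambda^2)^2-4\lambda^2\rho_i^2}$, which is largest at $\rho_i=0$. An orthant probability increases with the correlation, so $Q_i$ has probability at most $A(\lambda)$.

Let $B_\gamma$ be the event that at most $\gamma m$ of the $Q_i$ fail. Markov's inequality gives

$$\mathbb P(B_\gamma)\le\frac{A(\lambda)}{1-\gamma}\qquad(0\le\gamma<1).\tag{5}$$

If $\lambda=1$ the two forms are orthogonal, so $Q_i$ is a quadrant. Lemma 5 gives

$$\mathbb P(B_\gamma)\le\frac14\qquad(\lambda=1,\ \gamma\le\gamma_0).\tag{6}$$

Both bounds persist after averaging over the features.

When $Z_0>0$, the fraction of the $Q_i$ that fail is $V_++V_-$. A two-sided miss implies $V_++V_-\le\alpha$. By symmetry, $\bar e_\lambda(x)\le2\,\mathbb P(B_\alpha)$, which proves the two-sided bounds.

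A one-sided miss implies $\lambda Z_i<Z_0$ for at least $(1-\alpha)m$ indices. If $Z_0<0$, this forces $V_--V_+\ge1-2\alpha$. If $Z_0>0$, it forces $V_+\le\alpha$. Hence, for $0<\eta<1-2\alpha$,

$$e_\lambda(x)\le\mathbb P(B_{2\alpha+\eta})+\mathbb P(V_--V_+>\eta).$$

The last term tends to zero uniformly, by Lemma 3. Applying (5) and letting $\eta\to0$ proves (a). Applying (6) with $\alpha_0=\eta=\gamma_0/3$ proves (b).

For (c), only the lower bounds need attention. Fix $n,m,x$ in a model of Theorem 1. Add constant noise $\sigma_\varepsilon>0$, and mix $P_X$ with a point mass at $x$ of weight $\epsilon$. The point mass changes the miscoverage by at most $(n+m)\epsilon$. Under the original $P_X$, the conditional covariance of $(Z_0,\dots,Z_m)$ converges to its nonsingular noise-free value as $\sigma_\varepsilon\to0$. So the new miscoverages can be made arbitrarily close to the old ones.

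It remains to check (U) for the new model, taking as feature space the compact support $\mathcal X$ of the new feature law. The process $f$ is continuous, with $\mathbb E\sup_{\mathcal X}|f|^2<\infty$. By the strong law, an infinite sample determines the average of $f$ over each rational interval of positive mass. It therefore determines $f$ on $\mathcal X$.

Martingale convergence in the space of continuous functions on $\mathcal X$ gives $\sup_{\mathcal X}|f-\mu(\cdot,D)|\to0$ almost surely and in $L^2$. The largest posterior variance of $f$ is nonincreasing in $n$ and is at most $\mathbb E[\sup_{\mathcal X}|f-\mu(\cdot,D)|^2\mid D]$. So it too tends to zero almost surely. Since $\sigma_\varepsilon>0$, (U) follows for almost every $f$. ∎

**Proof of Corollary 1.** Exchangeability and the absence of ties give $\int e\,dP_X=1-r/(m+1)\to\alpha$. With $M=M_{n,m}(1)$, convexity gives

$$\psi(e(x))\le\psi(0)+\frac{e(x)}M\big(\psi(M)-\psi(0)\big).$$

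Integrating and using $M\to1/4$ proves the upper bound. In Theorem 1, $e(x)\to1/4$ on a set of mass $4\alpha$, and $e(x)\to0$ almost everywhere else. Bounded convergence gives equality. ∎

**Proof of Theorem 3.** Let $q,L,H$ be large integers, chosen below. A feature is a pair $(w,j)$, where $w$ is uniform on $\{1,\dots,q\}$ and $j$ is an independent Bernoulli($p$) variable. Let $\mathcal A=\{j=1\}$.

The parameter is $\theta=(K,g_0,g_1)$, with independent components. Here $K$ is uniform on $\{0,\dots,L-1\}$, and $g_0,g_1$ are polynomials of degree $2n-1$ with i.i.d. coefficients uniform on $\{1,\dots,H\}$. Put

$$K_0=K,\qquad K_1=(K+1)\bmod L,\qquad f_j(w)=K_jw^{2n}+g_j(w).$$

List in lexicographic order the finitely many possible values of

$$\big(f_j(w),\,f_0(w),\,f_0'(w),\,f_1(w),\,f_1'(w)\big).$$

The score at $(w,j)$ is the position of this vector in the list, plus an independent $U\sim\mathrm{Unif}(0,1)$. A score reveals the vector. Once all $2q$ feature values have been observed, the predictive law equals the true one, so (U) holds.

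Fix a test point $(w_0,1)$, and let $w_1,\dots,w_n$ be the first coordinates of the fitting features. Except with probability at most $(n+1)^2/q$, the numbers $w_0,\dots,w_n$ are distinct. Assume so, and put $\Omega(w)=\prod_{i=1}^n(w-w_i)^2$. By Hermite interpolation, the information about $\theta$ in $D$ is exactly the pair of remainders modulo $\Omega$,

$$R_j=f_j-K_j\Omega=g_j+K_j(w^{2n}-\Omega),\qquad j=0,1.$$

Given $R_0$ and $R_1$, each candidate value of $K$ determines integer polynomials $g_0,g_1$. The posterior is uniform over the candidates whose coefficients all lie in $\{1,\dots,H\}$.

Let the integer $b=b(n,q)$ bound the absolute coefficients of $\Omega$ over all designs. All $L$ candidates qualify if the $4n$ true coefficients lie in $(Lb,H-Lb]$. This fails with probability at most $8nLb/H$.

Suppose all candidates qualify, and let $w\notin\{w_1,\dots,w_n\}$. Then $f_j(w)=R_j(w)+K_j\Omega(w)$ with $\Omega(w)>0$. The predictive law at $(w,j)$ is therefore an equal mixture of $L$ uniform laws on disjoint unit intervals, ordered by the value of $K_j$. Consequently,

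$$F(S\mid(w,j),D)=\frac{K_j+U}L.$$

Unless $K=L-1$, the transformed test score exceeds that of every calibration point with $j=0$ and $w\notin\{w_1,\dots,w_n\}$. Coverage then requires more than $m-r$ calibration points of the remaining kinds. Thus

$$1-e(w_0,1)\le\frac{(n+1)^2}q+\frac{8nLb}H+\frac1L+\mathbb P\big(\mathrm{Bin}(m,\,p+n/q)>m-r\big).$$

Choose $q$ and $L$, and then $H$, so that the first three terms sum to at most $\epsilon/2$ and $p+n/q\le(p+\alpha)/2$. Since $(m-r)/m\to\alpha$, the last term is at most $\epsilon/2$ for all $m\ge m_0(\alpha,p,\epsilon)$. ∎
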